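# Affiliation networks with exponentially many actors: a lower bound for every centring of the actors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the degree-based model for an affiliation network with $m$ events and $n\ge m$ actors, the parameters are determined only up to a shift, which is commonly fixed by a constraint on the actors. We ask how far root-$n$ theory for the event parameters extends when both the constraint and the estimator may be chosen freely. Let the event parameters lie within a fixed distance $L$ of the level that attracts half of the actors, and let the actor parameters be unrestricted apart from a non-degeneracy condition. For every constraint that sets a shift-equivariant centre of the actor parameters to zero, every estimator has worst-case expected sup-norm error at least a constant times
$$\sqrt{\log m/n}+\tanh(L/4)^m .$$
One constraint attains this order if $L<\log 9$ or $n\ge 5^m$. For $L<\log 9$ it also admits an asymptotically normal estimator whenever $m\to\infty$ and $n\tanh(L/4)^{2m}\to0$, and no centre allows a larger exponential growth rate of $n$. For $L>\log 9$ we find the risk under the same constraint up to a power of $m$, and it has an additional phase.

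**Key words**: Affiliation networks; Identifiability constraint; Incidental parameters; Minimax lower bound; Rasch model

**Mathematics Subject Classification:** 62C20, 62F12.

## 1 Introduction

An affiliation network records which of $n$ actors take part in which of $m$ events. The two sides are rarely of the same size. The student data analysed by Zhang, Qian, Qin and Yan (2017), for instance, have 1295 actors and 91 events.

The basic model gives event $i$ a popularity $\alpha_i$ and actor $j$ an activity $\beta_j$, and makes the memberships independent with log-odds $\alpha_i+\beta_j$ [Rasch (1960), Iacobucci and Wasserman (1990)]. Haberman (1977) studied its maximum likelihood estimator (MLE) for bounded parameters. Zhang et al. (2017) let the parameters grow and imposed $\beta_n=0$. For bounded parameters their uniform rate is $(\log n/n)^{1/2}$, and their Remark 1 gives the rate for an event as the reciprocal of the standard deviation of its degree. These statements are made for $m\le n$. They cannot hold when $m=o(n/\log n)$, because the reference actor is observed only $m$ times (Remark 1 below).

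Later work treats sparse designs and covariates [e.g., Peng et al. (2025), Wu et al. (2026)]. For the MLE under a constraint on the actors, the widest range of $n$ that we know of is due to Chen, Li, Ouyang and Xu (2023). They impose $\sum_j\beta_j=0$ and obtain root-$n$ inference for bounded parameters when, for complete data, $n(\log n)^2=o(m^2)$. Differences between events are easier. They can be estimated at the root-$n$ rate even for fixed $m$ [Andersen (1970), Nguyen and Zhang (2023), Yang and Ma (2024)]. But differences do not say how likely a typical actor is to join an event.

The limits of these results could be due to the MLE, to the chosen constraint, or to the model. In this paper we find the limit that is due to the model. We allow every estimator and every constraint $T(\boldsymbol\beta)=0$, where the centre $T$ is any shift-equivariant function lying between the smallest and the largest $\beta_j$. Our main result is a lower bound that holds for all these choices. It is exponentially small in $m$ and does not vanish as $n\to\infty$. For event parameters in a range $L<\log9$ and unrestricted, non-degenerate actor parameters, it is sharp up to a constant for all $m\le n$. For every fixed $L$, a suitable centre and estimator extend root-$n$ inference to exponentially many actors.

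The closest earlier work concerns specified functionals of the actor population. Only finitely many moments of that population are identified [Cressie and Holland (1983), Lindsay et al. (1991)]. In panel logit models, Chernozhukov et al. (2013) and Davezies et al. (2021) give conditions under which identified sets for average effects shrink exponentially. The latter paper estimates such effects by Chebyshev approximation, and Dhaene and Weidner (2023) and Beyhum et al. (2026) develop related bias corrections. Our upper bounds use the same approximation idea, with the rational Chebyshev functions described by Borwein et al. (1994).

Lower bounds for a specified functional usually compare two priors with matching moments [Lepski et al. (1999), Cai and Low (2011)]. This does not suffice here, since the centre may take the same value on both priors. The new ingredient is a chain of $O(m)$ populations that leads from a population to a translate of itself. Neighbours in the chain generate exactly the same data under a suitable list of events, and every centre must move somewhere along the chain.

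Section 2 sets out the model and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. Proofs are in the appendix.

## 2 Model

### 2.1 Notations

Throughout, $2\le m\le n$. Let $x_{i,j}=1$ if actor $j$ takes part in event $i$, and $x_{i,j}=0$ otherwise. Write $X=(x_{i,j})$ and $s_{i,j}=2x_{i,j}-1$. The degrees are $d_i=\sum_jx_{i,j}$ and $b_j=\sum_ix_{i,j}$. Adding a scalar to a vector means adding it to each coordinate. Put
$$\mu(t)=\tanh(t/2),\qquad \varepsilon=\sqrt{\log m/n}.$$
A number $L>0$ is fixed. The positive constants $c,C$ depend only on $L$ and may change from line to line.

### 2.2 The model and its centres

The $x_{i,j}$ are independent with $\mathbb P(x_{i,j}=1)=e^{\alpha_i+\beta_j}/(1+e^{\alpha_i+\beta_j})$. Equivalently,
$$\mathbb E s_{i,j}=\mu(\alpha_i+\beta_j)=\frac{\mu(\alpha_i)+\mu(\beta_j)}{1+\mu(\alpha_i)\mu(\beta_j)}. \tag{2.1}$$
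The pairs $(\boldsymbol\alpha,\boldsymbol\beta)$ and $(\boldsymbol\alpha-t,\boldsymbol\beta+t)$ give the same law.

A *centre* is a measurable map $T:\mathbb R^n\to\mathbb R$ such that
$$T(\boldsymbol\beta+t)=T(\boldsymbol\beta)+t,\qquad \min_j\beta_j\le T(\boldsymbol\beta)\le\max_j\beta_j .$$
It may depend on $m$, $n$ and the parameter space, and it need not be symmetric or continuous. Examples are $\beta_n$, the mean, the median and the minimum. Under the constraint that $T$ vanishes, the event parameters become
$$\boldsymbol\alpha^T=\boldsymbol\alpha+T(\boldsymbol\beta).$$
This vector is the same for all equivalent pairs.

The *half-attendance centre* $T_0(\boldsymbol\beta)$ is the root $t$ of $\sum_j\mu(\beta_j-t)=0$. When it vanishes, an event of popularity zero would attract $n/2$ actors on average. For $L\le K\le\infty$ let
$$\Theta(L,K)=\Big\{(\boldsymbol\alpha,\boldsymbol\beta):\ \|\boldsymbol\alpha\|_\infty\le L,\ \|\boldsymbol\beta\|_\infty\le K,\ \sum_j\mu(\beta_j)=0,\ \sum_j\mu(\beta_j)^2\le \tfrac34n\Big\}.$$
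The last condition excludes populations in which almost every actor joins everything or nothing. All centres are compared on this one family of laws, through the minimax risk
$$\mathcal R_K(T)=\inf_{\hat{\boldsymbol\alpha}}\ \sup_{\Theta(L,K)}\mathbb E\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^T\|_\infty .$$

Let $\rho_K\in(0,1)$ solve $2\rho_K/(1+\rho_K^2)=\mu(L)\mu(K)$, and write
$$\rho=\rho_\infty=\tanh(L/4).$$
Since $\log\rho_K$ is Lipschitz in $\mu(K)$ and $1-\mu(K)\le2e^{-K}$,
$$c\rho^m\le\rho_K^m\le\rho^m\qquad\text{if }K\ge\log m. \tag{2.2}$$

### 2.3 Estimators

For $\mathbf a\in\mathbb R^m$ and a column $\mathbf s\in\{-1,1\}^m$, define
$$h(\mathbf a,\mathbf s)=\sum_{k=1}^m r_1\cdots r_{k-1}\,(\chi_k-r_k\chi_{k-1}),\qquad\chi_0=1, \tag{2.3}$$
in one of two ways.

* **Type I.** Take $r_i=\tanh(a_i/2)$ and $\chi_k=s_1\cdots s_k$.
* **Type II.** Take $r_i=\tanh(a_i/4)$ and $\chi_k=(-1)^{k-d}A_{k,d}/S_{k,d}$. Here $d$ is the number of $+1$'s among $s_1,\dots,s_k$. The numbers $A_{k,d}$ and $S_{k,d}$ are the coefficients of $u^{2d}$ in $\prod_{i\le k}(1+e^{a_i/2}u)^2$ and $\prod_{i\le k}(1+e^{a_i}u^2)$, respectively.

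At the true event parameters, $h$ is nearly unbiased for the actor's value of $\mu(\beta)$. Let $H(\mathbf a)$ be the average of $h$ over the $n$ observed columns and the $m$ cyclic relabellings of the events, applied to $\mathbf a$ and the column together.

If $L<\log9$, use type II and put $\bar\rho=\rho$ and $M=(L+\log9)/2$. Otherwise use type I and put $\bar\rho=\tanh(L/2)$ and $M=L+1$.

We first estimate the differences between events from pairwise counts, as in Choppin (1968):
$$n_{i,k}=\sum_jx_{i,j}(1-x_{k,j}),\qquad\tilde\gamma_i=\frac1m\sum_{k\ne i}\log\frac{\max(n_{i,k},1)}{\max(n_{k,i},1)}.$$
Put $\tau_n=\min\{n^{-1/4},(M-L)/2\}$. Among the translates $\mathbf a$ of $\tilde{\boldsymbol\gamma}$ with $\|\mathbf a\|_\infty\le L+\tau_n$, let $\tilde{\boldsymbol\alpha}$ minimize $|H(\mathbf a)|$. If there is no such translate, let $\tilde{\boldsymbol\alpha}=\mathbf 0$.

Finally, let $\hat G(t)=H_{\rm I}(\tilde{\boldsymbol\alpha}-t)$, where $H_{\rm I}$ is the type I version of $H$, and set
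$$\hat\alpha_i=\tilde\alpha_i+\frac{2d_i/n-1-\hat G(\tilde\alpha_i)}{\hat G'(\tilde\alpha_i)},\qquad \hat v_i=\frac n2\hat G'(\tilde\alpha_i). \tag{2.4}$$
If $\hat G'(\tilde\alpha_i)\le0$, use $\hat\alpha_i=\tilde\alpha_i$ and $\hat v_i=1$. Actors of degree $0$ or $m$ need not be removed.

## 3 Asymptotic results

We begin with the lower bound, which is proved in Appendix A.

**Theorem 1.** *Let $L\le K\le\infty$ and let $T$ be any centre.*

*(a) For all $2\le m\le n$,*
$$\mathcal R_K(T)\ge c\Big(\sqrt{\frac{\log m}{n}}+\rho_K^m\Big).$$

*(b) If $n\ge Cm^4$, every estimator $\hat\alpha_1$ satisfies*
$$\sup_{\Theta(L,K)}\mathbb P\big(|\hat\alpha_1-\alpha_1^T|>c\,m^{-3/2}\rho_K^m\big)>\tfrac14 .$$

**Remark 1.** A particular centre can be much worse. For $T(\boldsymbol\beta)=\beta_n$, take $\boldsymbol\alpha=\mathbf0$ and compare $\boldsymbol\beta=\mathbf 0$ with $\boldsymbol\beta=(0,\dots,0,-t,t)$. The Kullback–Leibler divergence is at most $mt^2/4$ and the targets differ by $t$. Thus every estimator errs by order $m^{-1/2}$, with probability bounded away from zero, at one of two such points.

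**Remark 2.** When $K=L$, all parameters are at most $2L$ in absolute value after centring by $T$. So the obstruction is already present for bounded parameters. Moving the constraint to the events does not remove it. Under $\alpha_1=0$, the quantity $\alpha_1^T$ is the centre of the actor parameters, and part (b) says that no centre can be estimated uniformly consistently for fixed $m$.

The next two theorems are proved in Appendix B. On $\Theta(L,K)$ we have $\boldsymbol\alpha^{T_0}=\boldsymbol\alpha$.

**Theorem 2.** *For all $2\le m\le n$,*
$$\sup_{\Theta(L,\infty)}\mathbb E\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty\le C\Big(\sqrt{\frac{\log m}{n}}+\bar\rho^{\,m}\Big),$$
*where $\bar\rho=\tanh(L/4)$ if $L<\log9$ and $\bar\rho=\tanh(L/2)$ otherwise.*

**Theorem 3.** *Suppose that $m\to\infty$ and $n\bar\rho^{\,2m}\to0$. Take any sequence of parameters in $\Theta(L,\infty)$ and let $v_i=\operatorname{Var}(d_i)$. For each fixed $k$, the vector $\big(v_i^{1/2}(\hat\alpha_i-\alpha_i)\big)_{i\le k}$ from (2.4) converges in law to a standard normal vector. Moreover $\hat v_i/v_i\to1$ in probability for each $i\le k$.*

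**Remark 3.** The variance $1/v_i$ is the Cramér–Rao bound for known $\boldsymbol\beta$. For $L<\log9$, $K=\infty$ and $m\to\infty$, Theorems 1(b) and 3 give a sharp threshold at
$$\frac{\log n}{m}=2\log\coth(L/4).$$
If the upper limit of $(\log n)/m$ is smaller, Theorem 3 applies. If the lower limit is larger, no centre and no estimator give an error that is uniformly $O_p\{(\log n/n)^{1/2}\}$. For all other $L$ and $K$, the same theorems place the threshold between two positive constants.

For large $L$ there is a further regime. Let
$$I(x)=(1+x)\log(1+x)+(1-x)\log(1-x),$$
and let $k_*$ be the largest integer $k\in[0,m]$ with $mI(k/m)\le\log n$. Then $k_*=m$ exactly when $n\ge4^m$. The following theorem is proved in Appendix C.

**Theorem 4.** *For every $L>0$ and all $2\le m\le n$,*
$$c\big(n^{-1/2}+m^{-1}\rho^{k_*}\big)\le\mathcal R_\infty(T_0)\le Cm^4\big(n^{-1/2}+\rho^{k_*}\big).$$
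*If $L\ge\log9$ and $n\ge5^m$, then $\mathcal R_\infty(T_0)\le C\rho^m$.*

Combining (2.2) with Theorems 1, 2 and 4 gives the exact order of the best possible risk.

**Corollary 1.** *Let $K\ge\max(L,\log m)$. If $L<\log9$ or $n\ge5^m$, then*
$$\inf_T\mathcal R_K(T)\asymp\mathcal R_K(T_0)\asymp\sqrt{\frac{\log m}{n}}+\tanh(L/4)^m,$$
*where the infimum is over all centres and the constants depend only on $L$.*

**Remark 4.** The value $\log9$ in Theorem 2 cannot be raised. If $L>\log9$, then $\rho>1/2$. For $n=\lceil\rho^{-2m}\rceil$ and large $m$ we then have $k_*\le(1-c)m$. By Theorem 4, $\mathcal R_\infty(T_0)$ exceeds $\varepsilon+\rho^m$ by a factor exponential in $m$.

## 4 Examples

*Why no centre works.* The mechanism of Theorem 1 is visible with a single event. Let $e^{\beta_j}$ be $1/3$ or $3$, independently and with equal probabilities. An event with $e^\alpha=1/3$ attracts each actor with probability $3/10$, exactly as if all actors had $\beta_j=\log(9/7)$. An event with $e^\alpha=3$ attracts each actor with probability $7/10$, exactly as if all had $\beta_j=-\log(9/7)$.

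Every centre gives the two homogeneous populations the values $\pm\log(9/7)$, and its mean on the mixed population cannot equal both. With $m$ events, the proof passes between the unpopular list and the popular list through lists that contain both kinds of event.

*A moderate range.* Let $L=\log4$ and $K=\infty$, so that an actor with $\beta_j=0$ has membership probabilities in $[0.2,0.8]$. The best risk over all centres has order $\sqrt{\log m/n}+3^{-m}$. Theorem 3 applies when $m\to\infty$ and $n=o(9^m)$.

*A wide range.* Let $L=\log25$ and $K=\infty$, so that $\rho=2/3$, and let $n=\lceil e^{\lambda m}\rceil$. Up to powers of $m$, Theorem 4 gives three phases for the half-attendance centre. The risk is $n^{-1/2}$ for $\lambda$ up to about $0.59$. It is $(2/3)^{mI^{-1}(\lambda)}$ from there to $\lambda=\log4$, and $(2/3)^m$ afterwards.

## 5 Summary and discussion

The root-$n$ rate that Zhang et al. (2017) state for the event parameters extends to exponentially many actors, once the reference actor and the MLE are replaced. No centring of the actors extends it further than exponentially many. Under the conditions of Corollary 1, the half-attendance centre is optimal up to a constant.

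Two cases are not settled exactly. For $L\ge\log9$ and $\coth(L/2)^{2m}<n<5^m$, we do not know whether another centre improves on $T_0$. For fixed finite $K$, we have not shown that the base $\rho_K$ is attained. The exact base $\rho$ refers to the family $\Theta(L,\infty)$, in which popularity is measured from the half-attendance level. Our estimators use $L$, and we have not tracked the constants as $L\to\infty$.

## Appendix

We first collect three lemmas. We use the inequalities of Hoeffding and Efron–Stein and Gaussian isoperimetry in their standard forms [Boucheron et al. (2013)].

For a vector $\boldsymbol\beta$ put $G(t)=n^{-1}\sum_j\mu(\beta_j+t)$. Since $\mu'=(1-\mu^2)/2$ and $|(\log\mu')'|\le1$,
$$e^{-|t|}G'(0)\le G'(t)\le\tfrac12,\qquad|G''(t)|\le\tfrac12 . \tag{P1}$$
On $\Theta(L,K)$ we have $G(0)=0$ and $G'(0)\ge1/8$. For real $r$ with $|r|<1$ put
$$\varphi_r(z)=\frac{z+r}{1+rz}.$$
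This map preserves the unit disc and the unit circle. The imaginary unit is written $\mathrm i$.

Put $\eta=\min(L/4,1/10)/m$ and $L'=L-\eta$. Call $\boldsymbol\beta$ *regular* if $|G(0)|\le\eta/10$ and $n^{-1}\sum_j\mu(\beta_j)^2\le2/3$. Call a law $F$ *admissible* if $|\int\mu\,dF|\le\eta/20$ and $\int\mu^2dF\le3/5$.

**Lemma 1.** *If $\boldsymbol\beta$ is regular, then $T_0(\boldsymbol\beta)=\lambda G(0)$ for some $\lambda\in[2,10]$. If also $\|\boldsymbol\alpha\|_\infty\le L'$ and $\|\boldsymbol\beta\|_\infty\le K-\eta$, then $(\boldsymbol\alpha,\boldsymbol\beta)$ is equivalent to a point of $\Theta(L,K)$. An i.i.d. sample of size $n$ from an admissible law is regular with probability at least $1-3e^{-cn/m^2}$.*

*Proof.* We have $\eta\le1/20$ and $G'(0)\ge1/6$. So $1/10\le G'\le1/2$ on $[-\eta,\eta]$, and this interval contains the root $-T_0(\boldsymbol\beta)$ of $G$. This gives the first claim. Recentring moves each parameter and each $\mu(\beta_j)^2$ by at most $\eta$, which gives the second. The third is Hoeffding's inequality. ∎

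**Lemma 2.** *Let $(\boldsymbol\alpha,\boldsymbol\beta)\in\Theta(L,\infty)$. Let $\bar\alpha$ be the mean of the $\alpha_i$, and put*
$$\boldsymbol\gamma=\boldsymbol\alpha-\bar\alpha,\qquad\mathbf e=\tilde{\boldsymbol\gamma}-\boldsymbol\gamma,\qquad\Delta=\max_{i\ne k}|n_{i,k}/\mathbb En_{i,k}-1|.$$

*(a) $\mathbb P(\Delta>t)\le2m^2e^{-cnt^2}$ and $\mathbb E\Delta\le C\varepsilon$. If $\Delta\le1/2$, then $\|\mathbf e\|_\infty\le4\Delta$.*

*(b) Let $m\to\infty$. Then $e_i=O_p(n^{-1/2})$ for each $i$, and $\mathbf w^\top\mathbf e=o_p(n^{-1/2})$ for nonrandom $\mathbf w$ with $\|\mathbf w\|_\infty\le C/m$.*

*Proof.* The model gives $\mathbb En_{i,k}=e^{\alpha_i-\alpha_k}\mathbb En_{k,i}$ and
$$\mathbb En_{i,k}\ge e^{-2L}\sum_j\{1-\mu(\beta_j)^2\}/4\ge cn.$$
Hoeffding's inequality gives the bounds on $\Delta$. Write $\Delta_{i,k}=n_{i,k}/\mathbb En_{i,k}-1$. When $\Delta\le1/2$,
$$e_i=\frac1m\sum_{k\ne i}\log\frac{1+\Delta_{i,k}}{1+\Delta_{k,i}}=\ell_i+O(\Delta^2),\qquad\ell_i=\frac1m\sum_{k\ne i}(\Delta_{i,k}-\Delta_{k,i}).$$
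This proves (a). Each $\ell_i$ has mean zero and variance at most $C/n$. Changing one entry of $X$ changes $\sum_iw_i\ell_i$ by at most $C/(mn)$, so the variance of this sum is at most $C/(mn)$ by Efron–Stein. Since $\Delta^2=O_p(\varepsilon^2)=o_p(n^{-1/2})$, part (b) follows. ∎

**Lemma 3.** *Let $\mathcal H(\mathbf a)=\mathbb EH(\mathbf a)$.*

*(a) For either type and all $\boldsymbol\alpha,\boldsymbol\beta,t$, we have $|\mathcal H(\boldsymbol\alpha-t)-G(t)|\le\prod_i|r_i|$, where the $r_i$ are computed at $\boldsymbol\alpha-t$.*

*(b) Fix $M_1>L$, with $M_1<\log9$ for type II, and let constants depend also on $M_1$. For $\|\mathbf a\|_\infty\le M_1$,*
$$|\partial_iH|\le\frac Cm,\qquad\sum_{i,l}|\partial_i\partial_lH|\le C,\qquad\operatorname{Var}H\le\frac C{mn},\qquad\operatorname{Var}\partial_iH\le\frac C{m^2n}.$$
*If $\|\boldsymbol\alpha\|_\infty\le L$, then $Z=\sup\{|(H-\mathcal H)(\boldsymbol\alpha-t)|:\|\boldsymbol\alpha-t\|_\infty\le M_1\}$ satisfies $\mathbb EZ\le Cn^{-1/2}$.*

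*Proof.* (a) For $|z|\le1$ put $w_i=\varphi_{r_i}(z)$ and $\Phi_k=w_1\cdots w_k$. Since $w_k-r_k=z(1-r_kw_k)$, telescoping gives
$$\sum_{k=1}^mr_1\cdots r_{k-1}(\Phi_k-r_k\Phi_{k-1})=z-r_1\cdots r_m\,z\Phi_m .$$
Consider one actor with parameter $\beta$, and take $\mathbf a=\boldsymbol\alpha$. For type I choose $z=\mu(\beta)$. Then $\mathbb E\chi_k=\Phi_k$ by (2.1).

For type II put $u=e^{\beta/2}$ and $u_i=e^{\alpha_i/2}u$, and choose $z=(u+\mathrm i)/(u-\mathrm i)$. Then $\operatorname{Re}z=\mu(\beta)$ and
$$w_i=\frac{u_i+\mathrm i}{u_i-\mathrm i}=\frac{(u_i+\mathrm i)^2}{1+u_i^2},\qquad\operatorname{Re}\Phi_k=\frac{\sum_d(-1)^{k-d}A_{k,d}u^{2d}}{\prod_{i\le k}(1+u_i^2)}.$$
The actor joins exactly $d$ of the first $k$ events with probability $S_{k,d}u^{2d}/\prod_{i\le k}(1+u_i^2)$. Hence $\mathbb E\chi_k=\operatorname{Re}\Phi_k$. For both types we obtain
$$\mathbb Eh(\boldsymbol\alpha,\mathbf s)=\mu(\beta)-r_1\cdots r_m\operatorname{Re}(z\Phi_m),\qquad|z\Phi_m|\le1. \tag{P2}$$
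Apply this to the equivalent pair $(\boldsymbol\alpha-t,\boldsymbol\beta+t)$ and average.

(b) Consider type II. The sequence $(S_{k,d})_d$ is log-concave by Newton's inequalities. So for each $d$, some $u>0$ makes $S_{k,d}u^{2d}$ the largest term of its polynomial. For this $u$,
$$A_{k,d}u^{2d}\le\prod_{i\le k}(1+e^{a_i/2}u)^2\le2^k\prod_{i\le k}(1+e^{a_i}u^2)\le2^k(k+1)S_{k,d}u^{2d}.$$
Thus $|\chi_k|\le(k+1)2^k$. Both $A_{k,d}$ and $S_{k,d}$ are positive combinations of exponentials $e^{\mathbf y^\top\mathbf a}$ with $\mathbf y\in[0,1]^m$. The first and second partial derivatives of their logarithms are therefore at most 1 in absolute value. Also $2|r_i|\le2\tanh(M_1/4)<1$.

It follows that the $k$th term of (2.3), and its partial derivatives up to order two, are bounded by $C\lambda^k$ for some $\lambda<1$. For type I this holds with $\lambda=\mu(M_1)$.

The $k$th term involves $k$ events, and each event occurs in $k$ of its $m$ cyclic relabellings. As $\sum_kk^2\lambda^k<\infty$, the two derivative bounds hold for the cyclic average over each single column. Changing one entry of the column changes that average by at most $C/m$. Independence of the columns and Efron–Stein give the variance bounds.

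Finally, $Z$ is at most $|(H-\mathcal H)(\boldsymbol\alpha)|$ plus the integral of $\sum_i|\partial_i(H-\mathcal H)(\boldsymbol\alpha-t)|$ over a bounded interval of $t$. Taking expectations completes the proof. ∎

### Appendix A: Proofs for Theorem 1

For $0<r<1$ and $0\le k\le m$ put
$$B_k=\varphi_r^{\,k}\varphi_{-r}^{\,m-k},\qquad R=\varphi_r(\sqrt r)\in(r,1).$$
A function $U$ is *divisible by $B_k$* if $U/B_k$ is analytic on $|z|\le R$. Write $\|U\|=\max_{|z|=1}|U(z)|$. The next lemma is a quantitative Bézout decomposition, in the spirit of the corona theorem [Carleson (1962)]. We prove it directly.

**Lemma 4.** *Let $r$ range over a compact subset of $(0,1)$, on which the constants may depend. Let $g$ be analytic with $|g|\le1$ on $|z|\le R$. There are $N\le Cm$ and functions $0=U_0,U_1,\dots,U_N=g$ such that:*

*(a) each $U_q-U_{q-1}$ is divisible by one of $B_0,\dots,B_m$;*

*(b) for $q<N$, $U_q$ is analytic on the closed unit disc, $\|U_q\|\le Cr^{-m}/m$, and $|U_q(0)|\le C$.*

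*Proof.* **Step 1: interpolation.** For $0\le k\le m$ put $W_k=\varphi_rB_k$. Let $Q_k$ be the principal part of $g/W_k$ at $-r$. Put $Y_k=W_kQ_k$ and $Y_{-1}=0$.

Each $Y_k$ is analytic on the closed unit disc. It vanishes at $r$ to order at least $m-k$, and $Y_k-g$ vanishes at $-r$ to order at least $k+1$. Hence $Y_k-Y_{k-1}$ is divisible by $B_k$, and $g-Y_m$ is divisible by $B_m$.

**Step 2: size.** We claim that for some constant $\nu\in(0,1/2]$,
$$\|Y_k\|\le Cr^{-m}m^{-1/2}e^{-\nu|2k-m|/\sqrt m}. \tag{A1}$$
Let $\xi=\pm r/(2\sqrt m)$, with the sign chosen so that $(2k+1-m)\xi\ge0$. Let $\Gamma$ be the boundary of $\{|\zeta|\le R,\ \operatorname{Re}\zeta\le\xi\}$. It encloses $-r$ and not $r$, so
$$Q_k(z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{g(\zeta)\,d\zeta}{W_k(\zeta)(z-\zeta)},\qquad|z|=1.$$
Since $|W_k|=1$ on the unit circle, $\|Y_k\|\le C\int_\Gamma|W_k|^{-1}|d\zeta|$.

On the circular part of $\Gamma$ we have $|\varphi_{\pm r}|\ge(R-r)/(1-rR)=\sqrt r$. That part contributes at most $Cr^{-m/2}$, which is absorbed by the right side of (A1).

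On the straight part, $\zeta=\xi+\mathrm iy$ with $|y|\le R$. Taylor's formula in $\xi$ gives, uniformly in $y$,
$$\log|\varphi_{\pm r}(\zeta)|=\frac12\log\frac{r^2+y^2}{1+r^2y^2}\pm\xi\,\frac{r(1-r^2)(1-y^2)}{(r^2+y^2)(1+r^2y^2)}+O(\xi^2).$$
The first term is at least $\log r+cy^2$, and the fraction multiplying $\xi$ is at least $c$. Therefore
$$\log|W_k(\zeta)|\ge m\log r+cmy^2+c|2k-m|/\sqrt m-C.$$
Integrating $|W_k|^{-1}$ over $y$ proves (A1).

**Step 3: the chain.** The $Y_k$ already form a chain, but its middle terms are too large by a factor $\sqrt m$. We cross the middle in many small passes. For $\mathbf t=(t_0,\dots,t_m)\in[0,1]^{m+1}$ put
$$U(\mathbf t)=\sum_{k=0}^mt_k(Y_k-Y_{k-1})=t_mY_m+\sum_{k<m}(t_k-t_{k+1})Y_k .$$
Changing $t_k$ alone changes $U(\mathbf t)$ by a function divisible by $B_k$.

Partition $\{0,\dots,m\}$ into the blocks
$$J_l=\{k:\lfloor\nu(2k-m)/\sqrt m\rfloor=l\},\qquad l\in\mathbb Z.$$
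Each block has at most $C\sqrt m$ elements, and consecutive indices lie in equal or adjacent blocks. Put $N_l=\lceil2^{-|l|}\sqrt m\rceil$.

Start from $\mathbf t=\mathbf0$ and run a clock $\tau$ from 0 to 1. Whenever $\tau$ is a positive multiple of $1/N_l$, raise the coordinates in $J_l$ to $\tau$, one at a time from left to right. Blocks due at the same time are treated one after another. The process ends at $U(1,\dots,1)=Y_m$, and the number of moves is
$$\sum_l|J_l|N_l\le m+1+Cm\sum_l2^{-|l|}\le Cm.$$
Let the $U_q$ be the successive values of $U(\mathbf t)$, followed by $U_N=g$. Then (a) holds.

At every stage, $0\le\tau-t_k\le2^{|l|}/\sqrt m$ for $k\in J_l$. Hence $|t_k-t_{k+1}|\le2^{|l|+1}/\sqrt m$ for $k\in J_l$ with $k<m$. This difference is nonzero for at most two indices in each block. By (A1),
$$\|U(\mathbf t)\|\le\|Y_m\|+\frac{Cr^{-m}}m\sum_l(2/e)^{|l|}\le\frac{Cr^{-m}}m .$$
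Finally, $|B_k(0)|=r^m$. For $q<N$, the maximum principle applied to $(U_q-U_{q-1})/B_k$ gives $|U_q(0)-U_{q-1}(0)|\le C/m$. Summing over at most $Cm$ moves gives $|U_q(0)|\le C$. ∎

We now turn these functions into populations of actors.

**Lemma 5.** *Let $L\le K<\infty$. There are $N\le Cm$, a number $\delta\ge cm\rho_K^m$, and admissible laws $F_0,\dots,F_N$ on $[-K+\eta,K-\eta]$ such that:*

*(a) $F_N$ is the translate of $F_0$ by $\delta$;*

*(b) for each $q\ge1$ there is $\boldsymbol\alpha^{(q)}\in\{-L',L'\}^m$ under which an actor's column has the same law whether $\beta\sim F_{q-1}$ or $\beta\sim F_q$;*

*(c) under each $F_q$, $\mu(\beta)$ has the law of a $C$-Lipschitz function of a standard normal variable.*

*Proof.* Put $\kappa=\mu(K-2\eta)$ and define $r\in(0,1)$ by $2r/(1+r^2)=\kappa\mu(L')$. Then $r$ stays in a compact subset of $(0,1)$ determined by $L$. Since $\eta\le1/m$, we have $r^m\ge c\rho_K^m$.

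Let $\sigma$ be the uniform law on the unit circle, and put $\beta(z)=\mu^{-1}(\kappa\operatorname{Re}z)$. If $U$ is analytic on the closed disc and $\|U\|\le1$, then $1+\operatorname{Re}\{zU(z)\}$ is a probability density with respect to $\sigma$. Let $F[U]$ be the law of $\beta(z)$ under this density. Put $F_0=F[0]$. Let $F^*$ be its translate by $\delta=c_1mr^m$, where $c_1$ is a small constant.

Give $k$ events the parameter $L'$ and the others $-L'$, and fix a column $\mathbf s$. By (2.1), the probability of $\mathbf s$ is a rational function of $\mu(\beta)$. Substituting $\mu(\beta)=\kappa(z+1/z)/2$ gives a rational function $p(z)=p(1/z)$, which is finite at 0. We have
$$1\pm\mu(L')\kappa\,\frac{z+1/z}2=\frac{(1\pm rz)(1\pm r/z)}{1+r^2},$$
so $B_kp$ is analytic on the closed unit disc. Define
$$\Lambda(U)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}p(\zeta)U(\zeta)\,d\zeta.$$
By Cauchy's theorem,
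$$\Lambda(U)=0\quad\text{if $U$ is divisible by $B_k$}. \tag{A2}$$
Let $P(F)$ be the probability of $\mathbf s$ when $\beta\sim F$. Moving the contour to the unit circle, where $p$ is real, gives
$$P(F[U])-P(F_0)=\operatorname{Re}\Lambda(U). \tag{A3}$$

Next we represent the translate in the same way. For $x=(w+1/w)/2$ with $R^{1/2}\le|w|\le R^{-1/2}$, and for $|\zeta|\le R$, put
$$\Psi(x,\zeta)=\frac{2(x-\zeta)}{1-2x\zeta+\zeta^2}=\sum_{l\ge1}(w^l+w^{-l})\zeta^{l-1}.$$
The denominator has modulus at least $(1-R^{1/2})^2$, so $|\partial_x\Psi|\le C$. On $r<|z|<1/r$ write $p(z)=p_0+\sum_{l\ge1}p_l(z^l+z^{-l})$. Termwise integration gives $\Lambda(\Psi(x,\cdot))=p(w)-p_0$.

Let $x_t(z)=\mu(\beta(z)+t)/\kappa$. Then $x_0(z)\in[-1,1]$ and $|x_\delta(z)-x_0(z)|\le C\delta$. So for small $c_1$, all values between $x_0(z)$ and $x_\delta(z)$ have the form just described. The function
$$g(\zeta)=\int\{\Psi(x_\delta(z),\zeta)-\Psi(x_0(z),\zeta)\}\,d\sigma(z)$$
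is analytic with $|g|\le C\delta$ on $|\zeta|\le R$. It does not depend on $k$ or $\mathbf s$, and
$$P(F^*)-P(F_0)=\Lambda(g). \tag{A4}$$

Apply Lemma 4 to $g$ after rescaling. For $q<N$ we get $\|U_q\|\le Cc_1$ and $|U_q(0)|\le C\delta$. Since $m^2r^m$ is bounded, a small $c_1$ ensures that
$$\|U_q\|\le1/10,\qquad|U_q(0)|\le\eta/10,\qquad\delta\le\eta/10.$$
Put $F_q=F[U_q]$ for $q<N$, and $F_N=F^*$. These laws have the stated support. Part (a) holds by construction, and (b) follows from (A2)–(A4).

For $q<N$,
$$\int\mu\,dF_q=\frac\kappa2\operatorname{Re}U_q(0),\qquad\int\mu^2dF_q\le\frac{1+\|U_q\|}2.$$
Also $|\int\mu\,dF_N|\le\delta/2$ and $\int\mu^2dF_N\le1/2+\delta$. Thus all the laws are admissible.

For (c), the argument of $z$ has a density bounded below, so its quantile function is Lipschitz. Both $\mu(\beta(z))$ and $\mu(\beta(z)+\delta)$ are Lipschitz in that argument, by (2.1). Compose these maps with the normal distribution function. ∎

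**Proof of Theorem 1.** *The term $\varepsilon$.* Take $\boldsymbol\beta=\mathbf0$, so that $T(\boldsymbol\beta)=0$. Compare $\boldsymbol\alpha=\mathbf0$ with the $m$ vectors having a single nonzero coordinate, equal to $t=\min(L,1/2)\varepsilon$. These points are $t$ apart. The Kullback–Leibler divergence of each alternative from the null is at most $nt^2/8\le(\log m)/32$. The multiple-hypothesis bound [Tsybakov (2009), Theorem 2.5] gives an error of at least $t/2$ with probability at least $c$ at one of these points. Hence $\mathcal R_K(T)\ge c\varepsilon$.

If $n<C_0m^4$ for a constant $C_0$, then $\rho_K^m\le C\varepsilon$ and (a) follows. Assume from now on that $n\ge C_0m^4$ with $C_0$ large. By (2.2) and the nesting of the parameter spaces, we may also assume $K\le\max(L,\log m)$. Take the laws from Lemma 5.

*Part (a).* Let an estimator have maximal risk $\mathcal R$. Truncating its coordinates to $[-L-K,L+K]$ does not increase this risk. Let $t_q$ be the mean of $T(\boldsymbol\beta)$ when the $\beta_j$ are i.i.d. from $F_q$. Equivariance gives $t_N-t_0=\delta$.

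Use the events $\boldsymbol\alpha^{(q)}$ and draw the actors from $F_{q'}$, where $q'\in\{q-1,q\}$. By Lemma 1,
$$|\mathbb E\hat\alpha_1-\alpha_1^{(q)}-t_{q'}|\le\mathcal R+6(L+K)e^{-cn/m^2}=:\mathcal R'.$$
The columns are i.i.d., so $X$ has the same law for both values of $q'$. Thus $|t_q-t_{q-1}|\le2\mathcal R'$. Summing over $q$ gives
$$\mathcal R'\ge\frac\delta{2N}\ge c\rho_K^m.$$
For large $C_0$, the second term of $\mathcal R'$ is at most half of this bound. This proves (a).

*Part (b).* Suppose that $\mathbb P(|\hat\alpha_1-\alpha_1^T|>\omega)\le1/4$ throughout $\Theta(L,K)$. Use the coordinates $y_j=\mu(\beta_j)$. In these coordinates, the set $\mathcal C$ of regular vectors with $\|\boldsymbol\beta\|_\infty\le K-\eta$ is convex. On the relevant interval, $\mu^{-1}$ is $Cm$-Lipschitz.

If $\mathbf y,\mathbf y'\in\mathcal C$ and $\|\mathbf y-\mathbf y'\|_2\le cm^{-3/2}$, then $\|\boldsymbol\beta-\boldsymbol\beta'\|_2\le m^{-1/2}$. With $\boldsymbol\alpha=\mathbf0$, the two laws of $X$ have divergence at most $1/8$, hence total variation distance at most $1/4$. So for some outcome $\hat\alpha_1$ is within $\omega$ of both targets, and $|T(\boldsymbol\beta)-T(\boldsymbol\beta')|\le2\omega$. Subdividing segments gives
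$$|T(\boldsymbol\beta)-T(\boldsymbol\beta')|\le2\omega\big(1+Cm^{3/2}\|\mathbf y-\mathbf y'\|_2\big),\qquad\mathbf y,\mathbf y'\in\mathcal C. \tag{A5}$$

Now let $t_q$ be the smallest median of $T(\boldsymbol\beta)$ under $F_q$. Again $t_N-t_0=\delta$. For large $C_0$, the sets $\mathcal C\cap\{T\le t_q\}$ and $\mathcal C\cap\{T\ge t_q\}$ each have probability at least $0.49$. By Lemma 5(c) and Gaussian isoperimetry, with probability at least $0.9$ the vector $\mathbf y$ lies in $\mathcal C$ and within Euclidean distance $C$ of both sets. In that case (A5) gives $|T(\boldsymbol\beta)-t_q|\le Cm^{3/2}\omega$.

Consequently, under the common law of $X$ at step $q$, each of the two events
$$|\hat\alpha_1-\alpha_1^{(q)}-t_{q'}|\le Cm^{3/2}\omega,\qquad q'\in\{q-1,q\},$$
has probability at least $0.9\times0.75>1/2$. They intersect, so $|t_q-t_{q-1}|\le Cm^{3/2}\omega$. Summing over $q$ gives $\omega\ge cm^{-3/2}\rho_K^m$. Decreasing $c$ proves (b). ∎

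### Appendix B: Proofs for Theorems 2 and 3

**Proof of Theorem 2.** Let $\mathcal E=\{4\Delta\le\tau_n\}$. By Lemma 2 and $m\le n$, we have $\mathbb P(\mathcal E^c)\le C/n$. The error of $\tilde{\boldsymbol\alpha}$ is always bounded by a constant, so it suffices to work on $\mathcal E$.

Write the candidate vectors as $\boldsymbol\alpha+\mathbf e-t$. On $\mathcal E$, the value $t=0$ is feasible, and every feasible $t$ has $\|\boldsymbol\alpha-t\|_\infty\le L+2\tau_n\le M$.

For feasible $t$, the product in Lemma 3(a) is at most $C(\bar\rho^{\,m}+1/n)$. Indeed, if $n\ge m^4$, then $\tau_n\le1/m$ and each $|r_i|\le\bar\rho(1+C/m)$. If $n<m^4$, the product is at most $(1-c)^m\le C/n$.

Lemma 3 with $M_1=M$ now gives, for all feasible $t$,
$$|H(\boldsymbol\alpha+\mathbf e-t)-G(t)|\le D:=C\big(\|\mathbf e\|_\infty+Z+\bar\rho^{\,m}+1/n\big).$$
Write $\tilde{\boldsymbol\alpha}=\boldsymbol\alpha+\mathbf e-\tilde t$. Since $G(0)=0$, minimality gives $|G(\tilde t)|\le2D$. As $|\tilde t|\le L+M$, (P1) gives $|\tilde t|\le CD$. Taking expectations with Lemmas 2(a) and 3(b) proves the theorem. ∎

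**Proof of Theorem 3.** We first record an expansion valid for either type. Let $\mathbf a$ be nonrandom and at a fixed distance inside a box allowed in Lemma 3(b). Let $t=O_p(\varepsilon)$ be random. Then
$$H(\mathbf a+\mathbf e-t)=\mathcal H(\mathbf a-t)+o_p(n^{-1/2}). \tag{B1}$$
To see this, expand both sides to first order at $\mathbf a$. By Lemmas 2 and 3:

* both remainders are $O_p(\varepsilon^2)=o_p(n^{-1/2})$;
* $H(\mathbf a)-\mathcal H(\mathbf a)=O_p\{(mn)^{-1/2}\}$;
* $\|\nabla H(\mathbf a)-\nabla\mathcal H(\mathbf a)\|_1=O_p(n^{-1/2})$, and this multiplies a vector of sup-norm $O_p(\varepsilon)$;
* $\nabla\mathcal H(\mathbf a)^\top\mathbf e=o_p(n^{-1/2})$.

These four facts prove (B1).

The proof of Theorem 2 gives $\tilde t=O_p(\varepsilon)$. Apply (B1) at $\mathbf a=\boldsymbol\alpha$, with $t=0$ and with $t=\tilde t$. Since $\bar\rho^{\,m}=o(n^{-1/2})$,
$$H(\boldsymbol\alpha+\mathbf e)=o_p(n^{-1/2}),\qquad H(\tilde{\boldsymbol\alpha})=G(\tilde t)+o_p(n^{-1/2}).$$
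Minimality and (P1) give $\tilde t=o_p(n^{-1/2})$.

Next apply (B1) to type I, with $M_1=2L+2$, $\mathbf a=\boldsymbol\alpha-\alpha_i$ and $t=e_i$. Here $\mathbf a+\mathbf e-t=\tilde{\boldsymbol\alpha}-\tilde\alpha_i$. The $i$th coordinate of $\mathbf a-t$ is $-e_i$. So the product in Lemma 3(a) is at most $|e_i|\,\mu(M_1)^{m-1}=o_p(n^{-1/2})$, with probability tending to one. Therefore
$$\hat G(\tilde\alpha_i)=G(\alpha_i)+G'(\alpha_i)e_i+o_p(n^{-1/2}).$$

By Lemma 3 and Theorem 2, $\hat G-G\to0$ in probability, uniformly on $[-L-1,L+1]$. Both functions have bounded second derivatives there. Comparing difference quotients gives $\hat G'(\tilde\alpha_i)=G'(\alpha_i)+o_p(1)$. Since $v_i=nG'(\alpha_i)/2\ge cn$, this proves $\hat v_i/v_i\to1$.

Substitute these expansions in (2.4), and use $G(\alpha_i)=2\mathbb Ed_i/n-1$ and $e_i=O_p(n^{-1/2})$. We get
$$\hat\alpha_i-\alpha_i=\frac{d_i-\mathbb Ed_i}{v_i}+o_p(n^{-1/2}).$$
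The $d_i$ are independent, and each is a sum of independent bounded variables with $v_i\to\infty$. Lindeberg's theorem completes the proof. ∎

### Appendix C: Proofs for Theorem 4

**Lemma 6.** *Let $\|\boldsymbol\alpha\|_\infty\le L$ and $0\le k\le m$. There is a function $\psi$ of an actor's degree $b$ such that, for every value $\beta$ of that actor's parameter,*
$$|\mathbb E\psi(b)-\mu(\beta)|\le\rho^k,\qquad\max_d|\psi(d)|\le Cm^{5/2}\big(1+\rho^ke^{mI(k/m)/2}\big).$$

*Proof.* Sort the events by $\alpha_i$ and let
$$\mathcal S=\{i:\lfloor ik/m\rfloor>\lfloor(i-1)k/m\rfloor\}.$$
This set has $k$ elements, and $|\mathcal S\cap J|\le|J|k/m+1$ for every interval $J$ of indices. Form the type II statistic (2.3) from the events in $\mathcal S$. Let $\psi(b)$ be its conditional expectation given $b$, which is free of $\beta$ by sufficiency. The bias bound is (P2).

Use the notation from the proof of Lemma 3, with $\Phi=\prod_{i\in\mathcal S}w_i$. By (P2),
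$$\sum_d\psi(d)S_{m,d}u^{2d}=\frac12\Big\{z+\frac1z-\Big(\prod_{i\in\mathcal S}r_i\Big)\Big(z\Phi+\frac1{z\Phi}\Big)\Big\}\prod_{i=1}^m(1+u_i^2).$$
Both sides are rational in $u$, so the identity extends to complex $u$.

Fix $d$. Choose an actor parameter for which $d$ is a mode of $b$, and move it by $1/m$ to a value $\beta_0$ with $|\beta_0|\ge1/m$. Since $|\partial_\beta\log\mathbb P(b=d)|\le m$, we have $\mathbb P(b=d)\ge1/\{e(m+1)\}$ at $\beta_0$.

On the circle $|u|=e^{\beta_0/2}$ we have $|z|^{\pm1}\le Cm$. With
$$\omega_i=\frac{|\sin(\arg u)|}{\cosh\{(\alpha_i+\beta_0)/2\}},$$
we also have
$$\frac{|1+u_i^2|}{1+|u_i|^2}=\sqrt{1-\omega_i^2},\qquad|w_i|^{\pm1}\frac{|1+u_i^2|}{1+|u_i|^2}=\frac{|u_i\pm\mathrm i|^2}{1+|u_i|^2}\le1+\omega_i.$$
Cauchy's coefficient bound on this circle gives
$$|\psi(d)|\le Cm^2\big(1+\rho^k\max_u\Pi\big),\qquad\Pi=\prod_{i\in\mathcal S}(1+\omega_i)\prod_{i\notin\mathcal S}\sqrt{1-\omega_i^2}.$$

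Replace each $\omega_i$ by $\min(\omega_i,1-1/m)$. This lowers $\Pi$ by at most a factor $e$. The sequence $(\omega_i)$ is unimodal, so its upper level sets are intervals. Integrating the bound on $|\mathcal S\cap J|$ over these level sets gives
$$\sum_{i\in\mathcal S}\operatorname{artanh}\omega_i\le\frac km\sum_{i=1}^m\operatorname{artanh}\omega_i+\frac12\log(2m).$$
Now $\log(1+\omega)=\operatorname{artanh}\omega+\frac12\log(1-\omega^2)$. For $0\le x\le1$, the supremum over $\omega\in[0,1)$ of $x\operatorname{artanh}\omega+\frac12\log(1-\omega^2)$ is $I(x)/2$. Hence $\Pi\le C\sqrt m\,e^{mI(k/m)/2}$. ∎

**Proof of Theorem 4.** *Upper bounds.* Let $\hat{\mathbf f}$ be the empirical distribution of $b_1,\dots,b_n$, and let $\mathbf f(\boldsymbol\theta)$ be its mean under $\boldsymbol\theta=(\boldsymbol\alpha,\boldsymbol\beta)$. By Cauchy–Schwarz, $\mathbb E\|\hat{\mathbf f}-\mathbf f(\boldsymbol\theta)\|_1\le\sqrt{(m+1)/n}$.

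Choose $\boldsymbol\theta'=(\boldsymbol\alpha',\boldsymbol\beta')\in\Theta(L,\infty)$ to minimize, within $1/n$,
$$\|\boldsymbol\gamma'-\tilde{\boldsymbol\gamma}\|_\infty+\|\mathbf f(\boldsymbol\theta')-\hat{\mathbf f}\|_1,\qquad\boldsymbol\gamma'=\boldsymbol\alpha'-\bar\alpha'.$$
The quantity $D=\|\boldsymbol\gamma'-\boldsymbol\gamma\|_\infty+\|\mathbf f(\boldsymbol\theta')-\mathbf f(\boldsymbol\theta)\|_1$ is bounded. Lemma 2(a) and the triangle inequality give $\mathbb ED\le C\sqrt{m/n}$.

Let $t=\bar\alpha'-\bar\alpha$ and $\boldsymbol\theta''=(\boldsymbol\alpha,\boldsymbol\beta'+t)$. The log-odds under $\boldsymbol\theta'$ and $\boldsymbol\theta''$ differ by at most $D$ in each cell. So $\|\mathbf f(\boldsymbol\theta'')-\mathbf f(\boldsymbol\theta)\|_1\le(m+1)D$. Integrating the function $\psi$ of Lemma 6, built from the true $\boldsymbol\alpha$, against these two distributions gives
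$$\Big|\frac1n\sum_j\mu(\beta_j'+t)\Big|\le2\rho^k+(m+1)D\max_d|\psi(d)|.$$
Since $|t|\le2L$, the left side is at least $c|t|$ by (P1). Also $\|\boldsymbol\alpha'-\boldsymbol\alpha\|_\infty\le D+|t|$. Thus, for every $0\le k\le m$,
$$\mathcal R_\infty(T_0)\le C\rho^k+Cm^4n^{-1/2}\big(1+\rho^ke^{mI(k/m)/2}\big).$$
Taking $k=k_*$ gives the general upper bound. If $\rho\ge1/2$ and $n\ge5^m$, taking $k=m$ gives $C\rho^m\{1+m^4(2/\sqrt5)^m\}\le C\rho^m$.

*Lower bound.* By Theorem 1(a), we may assume that $k_*<m$ and that $\rho^{k_*}\ge C_0mn^{-1/2}$ for a large constant $C_0$. In particular $n\ge C_0^2m^2$. Put $l=k_*+1$ and $r=\tanh(L'/4)$, and give every event the parameter $L'$.

For $z$ on the unit circle, let $\beta=\mu^{-1}(\operatorname{Re}z)$ and $w=\varphi_r(z)$. The membership probability of this actor is $p=(1+\operatorname{Re}w)/2$. Let $\sigma$ be the uniform law of $z$, and let $\sigma'$ be the law of $z$ under which $w$ is uniform. Their density ratio lies in $[c,C]$.

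Let $F^0$ and $F^1$ be the laws of $\beta$ under $\sigma$ and under
$$\sigma+\frac{c_1}m\operatorname{Re}(w^l)\,\sigma',$$
respectively. For a small constant $c_1$, both are admissible probability laws. Since $z=-r+(1-r^2)\sum_{j\ge1}r^{j-1}w^j$,
$$\int\mu\,dF^0=0,\qquad\int\mu\,dF^1=\delta:=\frac{c_1(1-r^2)r^{k_*}}{2m}\ge\frac{c\,c_1\rho^{k_*}}m .$$

Under $\sigma'$, the variable $p$ has the Beta$(1/2,1/2)$ law, and $\operatorname{Re}(w^l)$ is its orthogonal polynomial of degree $l$. The operator $f\mapsto\mathbb E[\,\mathbb E\{f(p)\mid b\}\mid p\,]$ is self-adjoint. It maps $p^j$ to $\lambda_jp^j$ plus terms of lower degree, where
$$\lambda_j=\frac{m(m-1)\cdots(m-j+1)}{(m+1)\cdots(m+j)}=\binom{2m}{m+j}\Big/\binom{2m}m .$$
So $\operatorname{Re}(w^l)$ is an eigenfunction with eigenvalue $\lambda_l$. This is the beta-binomial diagonalization of Diaconis et al. (2008).

The bounds $\binom{2m}{m+l}\le4^me^{-mI(l/m)}$ and $\binom{2m}m\ge4^m/(2\sqrt m)$ give $\lambda_l\le2\sqrt m/n$. The degree is sufficient for a column, and $\sigma\ge c\sigma'$. Hence the $\chi^2$ divergence between the two column laws is at most
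$$C(c_1/m)^2\,\mathbb E_{\sigma'}\big[\mathbb E_{\sigma'}\{\operatorname{Re}(w^l)\mid b\}^2\big]\le C(c_1/m)^2\lambda_l\le Cc_1^2/n.$$
For small $c_1$, the two laws of $X$ are therefore within total variation distance $1/2$.

For large $C_0$, both $\delta\sqrt n$ and $n/m^2$ are large. By Lemma 1 and Chebyshev's inequality, each of the following holds with probability at least $0.9$:

* under $F^0$, $\boldsymbol\beta$ is regular and $|G(0)|\le\delta/20$, so $T_0(\boldsymbol\beta)\le\delta/2$;
* under $F^1$, $\boldsymbol\beta$ is regular and $G(0)\ge\delta/2$, so $T_0(\boldsymbol\beta)\ge\delta$.

If an estimator has maximal risk $\mathcal R$, the test $\hat\alpha_1>L'+3\delta/4$ has total error probability at most $0.2+8\mathcal R/\delta$. This must be at least $1/2$. Hence $\mathcal R\ge c\delta\ge c\rho^{k_*}/m$. ∎
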